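# Poisson mean vector estimation with priors on a grid: sharp regret bounds and suboptimality of maximum likelihood under equal spacing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $n$ deterministic Poisson means in a fixed interval $[0,b]$, $b\ge1$, by the Bayes rule of a prior fitted on a grid $0=u_0<\dots<u_m=b$. For every such grid and all large $n$, the smallest attainable worst-case regret is, up to constants depending only on $b$,
$$\max_j\frac{(u_j-u_{j-1})^4}{u_j^{5/3}}+\frac1n\Big(\frac{\log n}{\log\log n}\Big)^2 .$$
For the nonparametric maximum likelihood estimator (NPMLE) on the grid, the exponent $5/3$ becomes $2$. This is sharp within a logarithmic factor in general, and within constants for the exact maximizer on an equally spaced grid. Under equal spacing, and up to logarithmic factors, the NPMLE therefore needs $n^{1/2}$ points to reach the minimax rate, while the best weights need $n^{3/7}$. The cause is a trade-off between regret and Hellinger accuracy, whose order we determine. We also treat the grid spanning the range of the data, used by Park and Park (2022).

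**MSC2020 subject classifications:** Primary 62C12; secondary 62C25, 62G05.

**Keywords and phrases:** Compound decision problem, discretization, empirical Bayes, minimax regret, Poisson mixture.

## 1. Introduction

This paper concerns the estimation of a mean vector $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ from independent Poisson counts $\boldsymbol X=(X_1,\dots,X_n)$. In the terminology of [4], empirical Bayes methods for this problem are of two kinds. The $f$-modeling methods, such as [18] and [2], estimate the marginal probabilities. The $g$-modeling methods estimate a prior, usually by the NPMLE of [13], and apply its Bayes rule.

Park and Park [15] studied the second approach. For means in a fixed interval, their main theorem bounds the excess of the root mean squared error over that of the oracle by a multiple of $(\log n)^3/\sqrt n$. The theorem concerns a prior that nearly maximizes the likelihood over a continuum of support points. The estimator they compute is confined, as in [14], to an equally spaced grid, and it is assumed to be such a near maximizer. Their protein domain data consist of many small background counts and some hot spots. We ask how far the regret of an estimator on a grid can be reduced. Mean vectors made of a low background and rare hot spots turn out to decide the answer.

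Without a grid, the optimal rate is known. [16] proved a lower bound of order $\varepsilon_n=(\log n/\log\log n)^2/n$ for the regret in mean squared error. [10] showed that the NPMLE over all priors on $[0,b]$ attains it for i.i.d. means. For deterministic means, [1] attained it with the Robbins estimator and with minimizers of an unbiased risk estimate.

For grids, the results we know of are sufficient conditions. In the Normal model, [11] and [3] justified about $\sqrt n$ points, and [20] treated several dimensions. In the Poisson model, [5] constructed equally spaced grids with a prescribed Kullback–Leibler error. These conditions all control the likelihood or the marginal distribution. The regret bounds of [10, 11, 15, 19] also pass through an accurate marginal distribution. We are not aware of earlier lower bounds for the regret caused by a grid in the Poisson model.

We determine the minimax regret over $[0,b]^n$, for fixed $b$, on every grid containing both endpoints. The answer cannot be reached through the marginal distribution. With $m$ equal gaps, the best weights have worst-case regret of order $m^{-7/3}+\varepsilon_n$. Every estimator on that grid whose worst-case squared Hellinger risk is $O(m^{-2}+\varepsilon_n)$, including the NPMLE, has worst-case regret at least of order $m^{-2}+\varepsilon_n$.

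The optimal weights minimize the unbiased risk estimate of [8]. This criterion was used for Poisson empirical Bayes in [9] and [1], and [6] studied its Normal analogue under misspecification. Our contribution is the sharp approximation theory for Bayes rules on a grid, and the resulting separation between this criterion and the likelihood.

Section 2 defines the estimators and Section 3 states the main results. Section 4 presents the ingredients of the proofs. Section 5 evaluates the bounds on specific grids, and Section 6 concludes. All proofs are in the Appendix.

## 2. Simultaneous Poisson mean vector estimation on a grid

Fix $b\ge1$. Under $P_{n,\boldsymbol\theta}$, let $X_i\sim Poisson(\theta_i)$ be independent, where $\boldsymbol\theta\in[0,b]^n$ is deterministic. Write $p(x|\theta)=e^{-\theta}\theta^x/x!$. The marginal probability function and the Bayes rule of a prior $G$ are
$$p_G(x)=\int p(x|\theta)\,dG(\theta),\qquad t_G(x)=\frac{(x+1)p_G(x+1)}{p_G(x)}.$$
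For the point mass at zero we set $t_{\delta_0}\equiv0$.

Let $G_n$ be the empirical distribution of the $\theta_i$, and let $L_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)=n^{-1}\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2$. By [17], the best separable rule is $t_{G_n}$. Denote its risk by $R^*(G_n)$. An estimator $\widehat G$ of the prior yields the estimates $t_{\widehat G}(X_i)$, with regret
$$r_{n,\boldsymbol\theta}(\widehat G)=E_{n,\boldsymbol\theta}L_n(t_{\widehat G}(\boldsymbol X),\boldsymbol\theta)-R^*(G_n).$$
The quantity bounded in [15] is $\tilde r_{n,\boldsymbol\theta}=\{R^*(G_n)+r_{n,\boldsymbol\theta}\}^{1/2}-R^*(G_n)^{1/2}$, which is at most $(r_{n,\boldsymbol\theta}\vee0)^{1/2}$.

A *grid on $[0,M]$* is a set $\Gamma=\{0=u_0<u_1<\dots<u_m=M\}$. Its gaps have lengths $h_j=u_j-u_{j-1}$. Unless stated otherwise, $M=b$ and the grid is nonrandom. Let $\mathcal G_\Gamma$ be the class of priors supported on $\Gamma$. We compare two ways of choosing the weights.

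A *grid NPMLE with tolerance $\Delta$* is any $\widehat G\in\mathcal G_\Gamma$ satisfying
$$\sum_{i=1}^n\log p_{\widehat G}(X_i)\ge\max_{F\in\mathcal G_\Gamma}\sum_{i=1}^n\log p_F(X_i)-\Delta. \tag{2.1}$$
Throughout, $\Delta$ is nonrandom and $0\le\Delta\le2\log n$. Condition (3.16) of [15] has the same form, with $\Delta=2\log n-1$, but their theory takes the maximum over all priors on an interval containing $[0,b]$.

The second way uses Hudson's [8] unbiased estimate of the risk, up to an additive constant:
$$S(F)=\frac1n\sum_{i=1}^n\big\{t_F(X_i)^2-2X_i\,t_F(X_i-1)\big\},$$
where the second term is zero if $X_i=0$. Let $\widehat p$ be the empirical probability function of the counts, and let $d_H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. For $0\le\gamma\le1$, let $\widehat G^{(\gamma)}$ be any element of $\mathcal G_\Gamma$ that minimizes
$$S(F)+\gamma\,d_H^2(\widehat p,p_F) \tag{2.2}$$
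over $\mathcal G_\Gamma$ to within $1/n$.

## 3. Main results

**Notations.**

1. The positive constants $c,C,n_0$ depend only on $b$, and $c,C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$.
2. $\ell_n=\log n/\log\log n$ and $\varepsilon_n=\ell_n^2/n$.
3. The worst-case regret and the worst-case squared Hellinger risk are
$$\mathcal R_n(\widehat G)=\sup_{\boldsymbol\theta\in[0,b]^n}r_{n,\boldsymbol\theta}(\widehat G),\qquad \mathcal H_n(\widehat G)=\sup_{\boldsymbol\theta\in[0,b]^n}E_{n,\boldsymbol\theta}\,d_H^2(p_{G_n},p_{\widehat G}).$$
4. A grid enters the results through the two numbers
$$\alpha=\alpha(\Gamma)=\max_{j}\frac{h_j^4}{u_j^{5/3}},\qquad\beta=\beta(\Gamma)=\max_j\frac{h_j^4}{u_j^2}.$$
They satisfy $\alpha\le b^{1/3}\beta$.

The first theorem gives the limit for all choices of weights.

**Theorem 3.1.** *Fix $b\ge1$. For every $n\ge n_0$ and every grid $\Gamma$ on $[0,b]$,*
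$$\inf_{\widehat G}\mathcal R_n(\widehat G)\asymp\alpha(\Gamma)+\varepsilon_n,$$
*where the infimum is over all estimators with values in $\mathcal G_\Gamma$. The estimator $\widehat G^{(0)}$ attains this order.*

The number $\beta$ is the order of the worst-case squared Hellinger error of approximating $p_G$ from the grid (Remark 4.1). The next theorem gives the price of staying close to that error.

**Theorem 3.2.** *Fix $b\ge1$. There is a constant $C_0=C_0(b)\ge1$ such that, for every $n\ge n_0$, every grid $\Gamma$ on $[0,b]$ and every $\eta\ge C_0\{\beta(\Gamma)+\varepsilon_n\}$,*
$$\inf\big\{\mathcal R_n(\widehat G):\ \widehat G\text{ takes values in }\mathcal G_\Gamma,\ \mathcal H_n(\widehat G)\le\eta\big\}\asymp\alpha(\Gamma)+\frac{\beta(\Gamma)^2}{\eta}+\varepsilon_n .$$
*The estimator $\widehat G^{(\gamma)}$ attains this order for a suitable $\gamma$.*

Maximum likelihood lies at the end of this trade-off where $\eta$ is smallest.

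**Theorem 3.3.** *Fix $b\ge1$. For every $n\ge n_0$, every grid $\Gamma$ on $[0,b]$ and every grid NPMLE $\widehat G$ with tolerance $\Delta\le2\log n$,*
$$\beta(\Gamma)+\varepsilon_n\ \lesssim\ \mathcal R_n(\widehat G)\ \lesssim\ \ell_n\,\beta(\Gamma)+\varepsilon_n+\frac{\ell_n\Delta}{n}.$$
*If $\Gamma$ is equally spaced, then $\ell_n\beta(\Gamma)$ can be replaced by $\beta(\Gamma)=b^2/m^2$. In that case $\mathcal R_n(\widehat G)\asymp m^{-2}+\varepsilon_n$ whenever $\Delta\le\ell_n$.*

The grid in [15] does not use $b$. It is equally spaced between the smallest and the largest count:
$$\widehat\Gamma_m=\big\{X_{(1)}+j(X_{(n)}-X_{(1)})/m:\ 0\le j\le m\big\}.$$

**Theorem 3.4.** *Fix $b\ge1$ and let $m=m_n$ satisfy $m/\ell_n\to\infty$. Let $\widehat G$ be supported on $\widehat\Gamma_m$ and satisfy (2.1) with $\Gamma=\widehat\Gamma_m$ and $\Delta\le2\log n$.*

1. *For all large $n$, $\ \mathcal R_n(\widehat G)\lesssim\ell_n^4/m^2+\ell_n^2(\log n)/n$.*
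2. *Suppose also that $m^2(\log n)/n\to0$. Then there are vectors $\boldsymbol\theta\in[0,b]^n$, each with two distinct values, such that for all large $n$*
$$r_{n,\boldsymbol\theta}(\widehat G)\ge\frac c{m^2},\qquad\tilde r_{n,\boldsymbol\theta}(\widehat G)\ge\frac cm .$$
*Along these vectors, $\sum_i\log\{p_{G_n}(X_i)/p_{\widehat G}(X_i)\}\ge cn/m^2$ with probability tending to one.*

*Proof of Theorems 3.1–3.4.* Appendices A.1–A.3. $\square$

**Remark 3.1.** For fixed $b$ and $m\ge\sqrt n$, part 1 gives $\tilde r_{n,\boldsymbol\theta}\lesssim\ell_n^2/\sqrt n$ for the estimator computed in [15]. This improves their rate $(\log n)^3/\sqrt n$. If $\ell_n\ll m\ll\sqrt n/(\log n)^3$, part 2 shows that their likelihood condition can fail, and that their rate does not hold uniformly over $[0,b]^n$. In that range the Robbins estimator has a smaller order of worst-case regret, since it attains $\varepsilon_n$ [1, Theorem C.1].

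**Remark 3.2.** In the vectors of part 2, both the background level and the proportion of hot spots tend to zero. They therefore violate the side condition (3.2) of [15], namely $G_n([b_1,b])\ge w_0$, if $b_1,w_0>0$ are held fixed. Such sparsity is necessary. Under that condition, the grid NPMLE on the equally spaced grid on $[0,b]$ has regret at most $C(b,b_1,w_0)\{\ell_nm^{-4}+\varepsilon_n+\ell_n\Delta/n\}$. This is proved in Appendix A.2.

Before the formal arguments, we describe where the exponents come from. Take spacing $h$ and $G=(1-\pi)\delta_{h/2}+\pi\delta_b$, with $h^2\lesssim\pi\lesssim h$. A background placed on the grid that produces the right number of ones produces too many twos, by a proportion of order $h^2$. There are two possible responses.

1. Keep the weight of the hot spots. A count of two is then attributed too often to the background. The rule errs by $h^2/\pi$ at $x=2$, and the regret is of order $h^4/\pi$.
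2. Inflate the weight of the hot spots by a constant factor. This repairs the rule at $x=2$ but moves it by $\pi/h$ at $x=1$. The regret is of order $\pi^2/h$, and the squared Hellinger error is of order $\pi$.

The smaller of the two regrets is largest at $\pi=h^{5/3}$, where it equals $h^{7/3}$. When $\pi$ is a large multiple of $h^2$, the likelihood rejects the second response and pays $h^2$.

## 4. Ingredients for the proofs of Theorems 3.1–3.4

For a prior $G$ on $[0,b]$, put $d\mu=e^{-\theta}dG$. Subscripts on a measure denote moments, so that
$$\mu_x=\int\theta^x\,d\mu=x!\,p_G(x),\qquad\mu_{x+1}=t_G(x)\mu_x,\qquad \mu_0,\mu_1,\mu_2\le1 .$$
The discrepancy between two Bayes rules, and its truncated version, are
$$D(G,F)=\sum_xp_G(x)\{t_F(x)-t_G(x)\}^2,\qquad D_b(G,F)=\sum_xp_G(x)\big[\{t_F(x)-t_G(x)\}^2\wedge b^2\big].$$
They coincide when $F$ is supported on $[0,b]$. We use the convention $0/0=0$.

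### 4.1. Rounding a measure to the grid

For $\theta\in[u_{j-1},u_j]$, let $Z_\theta$ be the random variable with values in $\{u_{j-1},u_j\}$ and mean $\theta$. Its variance is $\sigma^2(\theta)=(\theta-u_{j-1})(u_j-\theta)$. The *rounding* $\bar\mu$ of $\mu$ is obtained by replacing each $\theta$ with $Z_\theta$. This is the linear binning of density estimation [7], and it preserves the moments of order zero and one. Define
$$\chi_x=\frac{(\bar\mu_x-\mu_x)^2}{\bar\mu_x},\qquad\chi(G,\Gamma)=\sum_{x\ge2}\frac{\chi_x}{x!}.$$

**Lemma 4.1.** *Let $G$ be a prior on $[0,b]$ and $\Gamma$ a grid on $[0,M]$, $M\ge b$. Then $\sigma^2(\theta)\le\theta h_j^2/u_j$ on $[u_{j-1},u_j]$. For $x\ge2$,*
$$0\le\bar\mu_x-\mu_x\le x^2\max_ju_j^{x-2}h_j^2,\qquad\chi_x\le x^4\max_ju_j^{x-4}h_j^4, \tag{4.1}$$
*where the maxima are over those $j$ with $u_{j-1}<b$. In particular, if $M=b$,*
$$\sigma^2(\theta)\le\min\{\sqrt\beta\,\theta,\ \sqrt\alpha\,\theta^{5/6}\},\qquad\chi(G,\Gamma)\lesssim\beta,\qquad\chi_x\le x^4b^x\alpha\quad(x\ge3). \tag{4.2}$$

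*Proof.* Appendix A.4. $\square$

### 4.2. Upper bound for the discrepancy of a prior on the grid

The next lemma compares Bayes rules through moments. Its second assertion is a version of [10, Lemma 4].

**Lemma 4.2.** *Let $G$ and $F$ be priors on $[0,M]$. Let $\nu$ be any positive multiple of the measure $e^{-\theta}dF$, and put $d_x=(\sqrt{\nu_x}-\sqrt{\mu_x})^2$. Then*
$$\mu_x\{t_F(x)-t_G(x)\}^2\le8M(Md_x+d_{x+1}). \tag{4.3}$$
*Consequently, for every integer $k\ge1$,*
$$D(G,F)\le8M(M+k)\,d_H^2(p_G,p_F)+M^2\sum_{x\ge k}p_G(x). \tag{4.4}$$

*Proof.* Appendix A.5. $\square$

By (4.2), rounding is accurate to order $\alpha$ at every moment except the second. To correct the second moment, we reduce the weight of the small means before rounding, and then return some mass to the origin.

**Theorem 4.1.** *Let $G$ be a prior on $[0,b]$, $\Gamma$ a grid on $[0,b]$, and $\rho\ge\alpha$. There is $F\in\mathcal G_\Gamma$ with*
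$$D(G,F)\lesssim\rho,\qquad d_H^2(p_G,p_F)\lesssim\rho+\beta^2/\rho .$$

*Proof.* Appendix A.6. $\square$

### 4.3. Lower bound for a prior that omits an interval

The lower bounds use one gap only. Outside it, the fitted prior is unrestricted. Given $0\le u<v\le b$, put $h=v-u$, $a=(u+v)/2$ and $s=v/b$. Let $z=b$ if $a\le b/2$, and $z=b/4$ otherwise. Consider
$$G=(1-\pi)\delta_a+\pi\delta_z,\qquad s^2/4\le\pi\le s/2. \tag{4.5}$$

**Theorem 4.2.** *Let $G$ be as in (4.5), and let $F$ be any prior on $[0,\infty)$ with $F((u,v))=0$. Then $d_H^2(p_G,p_F)\ge ch^4/\pi$, and at least one of the following holds:*

*(a) $D_b(G,F)\ge ch^4/\pi$;*

*(b) $D_b(G,F)\ge c\pi^2h^4/v^5$ and $d_H^2(p_G,p_F)\ge c\pi h^4/v^4$.*

*Proof.* Appendix A.7. $\square$

**Remark 4.1.** Apply Theorem 4.1 with $\rho=\alpha$ and $\rho=b^{1/3}\beta$, and Theorem 4.2 with $\pi=s^{5/3}/2$ and $\pi=s^2/2$. With suprema over priors on $[0,b]$, this gives
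$$\sup_G\inf_{F\in\mathcal G_\Gamma}D(G,F)\asymp\alpha(\Gamma),\qquad\sup_G\inf_{F\in\mathcal G_\Gamma}d_H^2(p_G,p_F)\asymp\beta(\Gamma).$$

### 4.4. Relationship between the discrepancy and the compound regret

Write $p=p_{G_n}$, $E=E_{n,\boldsymbol\theta}$, and $\mathcal K=\mathrm{KL}(\widehat p\,\|\,p)$ for the Kullback–Leibler divergence. Recall that $d_H^2\le\mathrm{KL}$. Let $k_n=\lceil5\ell_n\rceil$. By Stirling's formula, for $n\ge n_0$ we have $k_n\ge b\vee2$ and
$$p(x)\le\frac{b^x}{x!},\qquad\sum_{x\ge k_n}x^2p(x)\le\sum_{x\ge k_n}x^2\sqrt{p(x)}\le n^{-2}. \tag{4.6}$$
Since $\widehat p\le2p+2(\sqrt{\widehat p}-\sqrt p)^2$, and likewise with $p$ and $\widehat p$ exchanged, every function $\psi$ with $0\le\psi\le M^2$ satisfies
$$\tfrac12\sum_xp(x)\psi(x)-M^2\mathcal K\le\sum_x\widehat p(x)\psi(x)\le2\sum_xp(x)\psi(x)+2M^2\mathcal K. \tag{4.7}$$

**Lemma 4.3.** *Let $n\ge n_0$ and $\boldsymbol\theta\in[0,b]^n$. Then $E\mathcal K\lesssim\ell_n/n$. For any estimator $\widehat G$, with $\widehat D=\sum_x\widehat p(x)\{t_{\widehat G}(x)-t_{G_n}(x)\}^2$,*
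$$\tfrac14ED_b(G_n,\widehat G)-C\ell_n/n\le r_{n,\boldsymbol\theta}(\widehat G)\le\tfrac32E\widehat D+C\ell_n/n. \tag{4.8}$$
*If $\widehat G$ is supported on $[0,b]$, then $r_{n,\boldsymbol\theta}(\widehat G)\le3ED(G_n,\widehat G)+C\ell_n/n$.*

*Proof.* Appendix A.8. $\square$

### 4.5. Accuracy of the two estimators

The first lemma follows the basic-inequality argument of [9] and [1], for a class that need not contain the oracle rule.

**Lemma 4.4.** *Let $n\ge n_0$, $\boldsymbol\theta\in[0,b]^n$, $0\le\gamma\le1$, and let $\Gamma$ be a grid on $[0,b]$. With $J(F)=D(G_n,F)+\gamma\,d_H^2(p,p_F)$,*
$$EJ(\widehat G^{(\gamma)})\lesssim\inf_{F\in\mathcal G_\Gamma}J(F)+\varepsilon_n .$$

*Proof.* Appendix A.9. $\square$

The second lemma holds for each realization of the data, so it also applies to random grids.

**Lemma 4.5.** *Let $\boldsymbol\theta\in[0,b]^n$, and let $\Gamma$ be a grid on $[0,M]$, $M\ge b$. Every $\widehat G$ satisfying (2.1) obeys*
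$$d_H^2(p,p_{\widehat G})\le16\,\chi(G_n,\Gamma)+18\,\mathcal K+2\Delta/n .$$

*Proof.* Appendix A.10. $\square$

## 5. Examples of grids

Consider $u_j=b(j/m)^q$ with $1\le q\le2$. Since $u_j/j\le h_j\le qu_j/j$,
$$\alpha\asymp m^{-\min(7q/3,\,4)},\qquad\beta\asymp m^{-2q}.$$
Theorems 3.1 and 3.3 then give Table 1.

**Table 1.** *Orders of $\alpha$, of $\beta$, and of the number of points needed for worst-case regret $O(\varepsilon_n)$.*

| $q$ | $\alpha$ | $\beta$ | Best weights | Exact grid NPMLE |
|---|---|---|---|---|
| $1$ | $m^{-7/3}$ | $m^{-2}$ | $\varepsilon_n^{-3/7}$ | $\varepsilon_n^{-1/2}$ |
| $12/7$ | $m^{-4}$ | $m^{-24/7}$ | $\varepsilon_n^{-1/4}$ | between $\varepsilon_n^{-7/24}$ and $(\ell_n/\varepsilon_n)^{7/24}$ |
| $2$ | $m^{-4}$ | $m^{-4}$ | $\varepsilon_n^{-1/4}$ | between $\varepsilon_n^{-1/4}$ and $(\ell_n/\varepsilon_n)^{1/4}$ |

For instance, take the equally spaced grid with $m\asymp\varepsilon_n^{-3/7}$. Then $\widehat G^{(0)}$ has worst-case regret of order $\varepsilon_n$, while the exact grid NPMLE has worst-case regret of order $\varepsilon_n^{6/7}$. Their ratio is $n^{1/7+o(1)}$.

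Every grid has a gap of length at least $b/m$, so $\alpha\ge b^{7/3}m^{-4}$. Hence no nonrandom grid on $[0,b]$ improves on the order $\varepsilon_n^{-1/4}$.

## 6. Concluding remarks

For means in a fixed interval, the number $\alpha(\Gamma)$ determines how well $g$-modeling on a grid can do in the worst case. The number $\beta(\Gamma)$ determines, within a logarithmic factor, how well maximum likelihood does. Their orders differ only when the grid is coarse near zero. A simple remedy is to space the grid equally in $\sqrt\theta$, which keeps the likelihood problem convex and makes $O(n^{1/4})$ points sufficient.

Three questions are left open. We have not determined the dependence of the constants on $b$. For unequal spacing, we have not decided whether the factor $\ell_n$ in Theorem 3.3 is needed. Finally, the criterion (2.2) need not be convex in the weights, and we make no claim about the cost of minimizing it.

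## Appendix A: Proofs

### A.1. Proofs of Theorems 3.1 and 3.2

**Upper bounds.** Theorem 4.1 with $\rho=\alpha$, Lemma 4.4 with $\gamma=0$, and Lemma 4.3 give $\mathcal R_n(\widehat G^{(0)})\lesssim\alpha+\varepsilon_n$.

For Theorem 3.2, let $\eta'\ge\alpha+\beta+\varepsilon_n$, and put
$$\rho=\alpha+\beta^2/\eta'+\varepsilon_n,\qquad\gamma=\rho/\eta'\le1 .$$
Since $\gamma\beta^2/\rho=\beta^2/\eta'\le\rho$, Theorem 4.1 gives $\inf_FJ(F)\lesssim\rho$. Lemma 4.4 yields $EJ(\widehat G^{(\gamma)})\le C_1\rho$ for some $C_1=C_1(b)\ge1$. Therefore $\mathcal H_n(\widehat G^{(\gamma)})\le C_1\eta'$, and $\mathcal R_n(\widehat G^{(\gamma)})\lesssim\rho$ by Lemma 4.3. Take $C_0=C_1(1+b^{1/3})$ and $\eta'=\eta/C_1$.

**The term $\varepsilon_n$.** Theorem 2 and Proposition 3 of [16] state that, for fixed $b$ and $n\ge n_0$,
$$\inf_{\widehat{\boldsymbol\theta}}\sup_{\boldsymbol\theta\in[0,b]^n}\{E_{n,\boldsymbol\theta}L_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)-R^*(G_n)\}\ge c\,\varepsilon_n,$$
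where the infimum is over all estimators. Together with (4.8), this shows that every $\widehat G$ satisfies
$$\varepsilon_n+\sup_{\boldsymbol\theta\in[0,b]^n}ED_b(G_n,\widehat G)\lesssim\mathcal R_n(\widehat G). \tag{A.1}$$
For the rest of the proof, $\widehat G$ takes values in $\mathcal G_\Gamma$.

**The term $\alpha$.** Let $(u,v)$ be a gap with $h^4/v^{5/3}=\alpha$, and put $\pi_0=s^{5/3}/2$. If $n\pi_0<1$, then $\alpha\le v^{7/3}\lesssim1/n$, and (A.1) suffices.

Otherwise put $\pi=\lfloor n\pi_0\rfloor/n$, which lies in $[\pi_0/2,\pi_0]\subset[s^2/4,s/2]$. The prior (4.5) is then the empirical distribution of some $\boldsymbol\theta\in[0,b]^n$. Both alternatives in Theorem 4.2 give $D_b(G_n,\widehat G)\ge c\alpha$, for every realization of the data. With (A.1), this proves Theorem 3.1.

**The term $\beta^2/\eta$.** Suppose that $\mathcal H_n(\widehat G)\le\eta$, where $\eta\ge\beta$. Let $(u,v)$ now be a gap with $h^4/v^2=\beta$. For a constant $L=L(b)\ge1$ chosen below, put $\pi_0=L\eta v^2/\beta$. Then
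$$\pi_0\ge v^2\ge s^2,\qquad\frac{h^4}{\pi_0}=\frac{\beta^2}{L\eta},\qquad\frac{\pi_0h^4}{v^4}=L\eta .$$
If $\pi_0>s/2$, then $\pi_0>s^{5/3}/2$, so $\beta^2/\eta\lesssim\alpha$. If $n\pi_0<1$, then $\beta^2/\eta\le\beta\le v^2<1/n$. In both cases the bounds already proved suffice.

In the remaining case, take $\pi=\lfloor n\pi_0\rfloor/n$ and the vector $\boldsymbol\theta$ with empirical distribution (4.5). Alternative (b) of Theorem 4.2 implies $d_H^2(p,p_{\widehat G})\ge cL\eta/2$. Choose $L$ so that this is at least $2\eta$. By Markov's inequality, (b) has probability at most $1/2$. Thus (a) has probability at least $1/2$, and $ED_b(G_n,\widehat G)\ge c\beta^2/\eta$. Now apply (A.1). $\square$

### A.2. Proof of Theorem 3.3

Lemmas 4.3 and 4.5 give
$$E\,d_H^2(p,p_{\widehat G})\lesssim\chi(G_n,\Gamma)+(\ell_n+\Delta)/n. \tag{A.2}$$
By (4.2) and $\Delta\le2\log n\lesssim\ell_n^2$, we have $\mathcal H_n(\widehat G)\le C(\beta+\varepsilon_n)$, and we may take $C\ge C_0$. Theorem 3.2 now gives the lower bound, because
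$$\beta+\varepsilon_n\lesssim\frac{\beta^2}{\beta+\varepsilon_n}+\varepsilon_n .$$

For the upper bounds, combine Lemma 4.3, (4.4) with $M=b$, and (A.2). For every integer $k$ with $2\le k\le k_n$,
$$r_{n,\boldsymbol\theta}(\widehat G)\lesssim k\,\chi(G_n,\Gamma)+\sum_{x\ge k}p(x)+\varepsilon_n+\frac{\ell_n\Delta}n. \tag{A.3}$$
Taking $k=k_n$ and using (4.2) and (4.6) proves the general upper bound.

Now let the grid be equally spaced with $h=b/m$, so that $\alpha=h^{7/3}$ and $\beta=h^2$. Let $d\mu=e^{-\theta}dG_n$ and $T=1\vee(\mu_2/h^2)$. Then $1\le T\le m^2$. The two bounds in (4.1) give $\chi_2\le16h^2/T$. By (4.2),
$$\chi(G_n,\Gamma)\lesssim h^2/T+h^{7/3}\lesssim h^2T^{-1/6}.$$
Take $k=k_n\wedge(2+\lceil\log T\rceil)$. Then $k\chi(G_n,\Gamma)\lesssim h^2$. If $k=k_n$, the tail sum in (A.3) is at most $n^{-2}$. Otherwise $k\ge\log T$, and
$$\sum_{x\ge k}p(x)\le\mu_2\sum_{x\ge k}\frac{b^x}{x!}\le Th^2e^{eb-k}\lesssim h^2 .$$
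This proves the theorem.

For Remark 3.2, note that $G_n([b_1,b])\ge w_0$ implies $\bar\mu_x\ge\mu_x\ge w_0e^{-b}b_1^x$. The first bound in (4.1) then gives
$$\chi(G_n,\Gamma)\le\frac{e^bh^4}{w_0}\sum_{x\ge2}\frac{x^4(b^2/b_1)^x}{x!}.$$
Insert this in (A.3) with $k=k_n$. $\square$

### A.3. Proof of Theorem 3.4

We first show that, for every $h\in(0,1]$,
$$d_H^2(p,p_{\widehat G})\lesssim h^2+\mathcal K+(\log n)/n\quad\text{on the event }\{X_{(n)}\le mh\}. \tag{A.4}$$
On this event the gaps of $\widehat\Gamma_m$ have length at most $h$. Add points outside $[X_{(1)},X_{(n)}]$ to obtain a grid $\Gamma'$ on $[0,X_{(n)}\vee b]$ with the same property.

Each function $\theta\mapsto p(X_i|\theta)$ increases on $[0,X_{(1)}]$ and decreases on $[X_{(n)},\infty)$. The added points therefore do not raise the maximal likelihood, and $\widehat G$ satisfies (2.1) for $\Gamma'$. The gaps of $\Gamma'$ with $u_{j-1}<b$ satisfy $h_j\le u_j\le b+1$. Hence (4.1) gives $\chi_x\le x^4(b+1)^{x-2}h^2$, and (A.4) follows from Lemma 4.5.

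**Part 1.** For large $n$ we have $k_n/m\le1$. On $\{X_{(n)}<k_n\}$, both $G_n$ and $\widehat G$ are supported on $[0,k_n]$. Use (4.7) and (4.4) with $M=k=k_n$, and (A.4) with $h=k_n/m$. On this event,
$$\widehat D\lesssim k_n^2\{k_n^2/m^2+\mathcal K+(\log n)/n\}.$$
On the complement, $\widehat D\le X_{(n)}^2$, and by (4.6),
$$E\,X_{(n)}^2I(X_{(n)}\ge k_n)\le n\sum_{x\ge k_n}x^2p(x)\le1/n .$$
Lemma 4.3 completes the proof of part 1.

**Part 2.** Put $N=n/m^2$, which tends to infinity. For a constant $L=L(b)\ge1$ chosen below, define
$$v=\frac{\ell_N}{2m},\qquad\pi=\frac{\lceil Lnv^2\rceil}{n}.$$
Then $v\to0$, $\pi/(Lv^2)\to1$ and $(\log n)/n=o(v^2)$. Also $v\ge1/m$ for large $n$. Let $n\pi$ coordinates of $\boldsymbol\theta$ equal $b$, and let the others equal $v/2$. For large $n$, $G_n$ has the form (4.5) with $u=0$.

We claim that the event
$$A_n=\{X_{(1)}=0,\ \ \ell_N/2\le X_{(n)}\le2\ell_N\}$$
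has probability tending to one. We have $n\pi=N^{1+o(1)}$. By Stirling's formula, $b^x/x!=N^{-y+o(1)}$ whenever $x/\ell_N\to y>0$. The three requirements are checked as follows.

- A coordinate with mean $v/2$ is zero with probability $e^{-v/2}\to1$.
- For $x\ge2$ we have $p(x)\le2\pi b^x/x!$. So the expected number of counts above $2\ell_N$ is at most $N^{-1+o(1)}$.
- The number of coordinates with mean $b$ and count $\lceil\ell_N/2\rceil$ is binomial with mean $N^{1/2+o(1)}$. It is therefore positive with probability tending to one.

On $A_n$ the grid starts at zero and its spacing lies in $[v,4v]$. Hence $\widehat G((0,v))=0$, and Theorem 4.2 applies with $h=v$.

By Lemma 4.3, $\mathcal K/v^2\to0$ in probability. Thus (A.4), applied with spacing bound $4v$, gives $d_H^2(p,p_{\widehat G})\le C_2v^2$ with probability tending to one. Here $C_2$ does not depend on $L$. Alternative (b) requires $d_H^2(p,p_{\widehat G})\ge cLv^2$, which is excluded once $L>C_2/c$. With this $L$ fixed, Theorem 4.2 shows that, with probability tending to one,
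$$D_b(G_n,\widehat G)\ge cv^2\quad\text{and}\quad d_H^2(p,p_{\widehat G})\ge cv^2 .$$

By (4.8), $r_{n,\boldsymbol\theta}(\widehat G)\ge cv^2$ for large $n$. The constant rule $v/2$ shows that $R^*(G_n)\le\pi b^2\lesssim v^2$. It follows that $\tilde r_{n,\boldsymbol\theta}(\widehat G)\ge cv$. Finally,
$$\frac1n\sum_i\log\frac{p(X_i)}{p_{\widehat G}(X_i)}=\mathrm{KL}(\widehat p\,\|\,p_{\widehat G})-\mathcal K\ge\tfrac12d_H^2(p,p_{\widehat G})-2\mathcal K,$$
and the right side is at least $cv^2$ with probability tending to one. $\square$

### A.4. Proof of Lemma 4.1

Write $u=u_{j-1}$, $v=u_j$ and $h=h_j$, and let $\theta\in[u,v]$. Then $\theta-u\le\theta h/v$ and $v-\theta\le h$. Hence $\sigma^2(\theta)\le\theta h^2/v\le h^2$. For $x\ge2$, convexity and Taylor's formula give
$$0\le EZ_\theta^x-\theta^x\le x^2v^{x-2}\sigma^2(\theta).$$
Integrating against $\mu$, whose mass is at most one, proves the first bound in (4.1).

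Next, $EZ_\theta^x\ge v^xP(Z_\theta=v)=v^x(\theta-u)/h\ge v^x\sigma^2(\theta)/h^2$. Therefore
$$(EZ_\theta^x-\theta^x)^2\le x^4v^{2x-4}\sigma^4(\theta)\le x^4v^{x-4}h^4\,EZ_\theta^x .$$
Take square roots, integrate against $\mu$, and apply the Cauchy–Schwarz inequality. This proves the second bound in (4.1).

For (4.2), use $\theta/v\le(\theta/v)^{5/6}$ in the bound on $\sigma^2(\theta)$. Also, $v^{x-4}h^4\le b^{x-2}\beta$ for $x\ge2$, and $v^{x-4}h^4\le b^{x-7/3}\alpha$ for $x\ge3$. $\square$

### A.5. Proof of Lemma 4.2

Put $t=t_G(x)$ and $t'=t_F(x)$. Both lie in $[0,M]$. From $\mu_{x+1}=t\mu_x$ and $\nu_{x+1}=t'\nu_x$,
$$\sqrt{\mu_x}\,(\sqrt{t'}-\sqrt t)=\sqrt{t'}\,(\sqrt{\mu_x}-\sqrt{\nu_x})+(\sqrt{\nu_{x+1}}-\sqrt{\mu_{x+1}}).$$
Multiplying by $\sqrt{t'}+\sqrt t\le2\sqrt M$ and squaring gives (4.3).

If $d\nu=e^{-\theta}dF$, then $d_x/x!=(\sqrt{p_F(x)}-\sqrt{p_G(x)})^2$. Divide (4.3) by $x!$ and sum over $x<k$. For $x\ge k$, use $|t'-t|\le M$. This gives (4.4). $\square$

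### A.6. Proof of Theorem 4.1

If $G=\delta_0$, take $F=G$. Otherwise all $\mu_x$ are positive.

**Step 1. Reducing the weight of the small means.** For $\lambda\ge0$, define
$$w(\theta)=\min\{\sqrt\beta\,\theta^{-1},\ \sqrt\alpha\,\theta^{-7/6}\},\qquad\kappa_\lambda(\theta)=\frac1{1+\min\{\lambda,w(\theta)\}},$$
with $w(0)=\infty$. The function $\kappa_\lambda$ is nondecreasing in $\theta$ and takes values in $[1/(1+\lambda),1]$. The second moment of the rounding of $\kappa_\lambda\,d\mu$ equals $\mu_2+\xi(\lambda)$, where
$$\xi(\lambda)=\int\big[\kappa_\lambda(\theta)\{\theta^2+\sigma^2(\theta)\}-\theta^2\big]\,d\mu .$$
The function $\xi$ is continuous, and $\xi(0)\ge0$.

By (4.2), $\sigma^2(\theta)\le\theta^2w(\theta)$ for $\theta>0$. So the integrand is nonpositive where $w\le\lambda$. Elsewhere it is at most $\sigma^2/(1+\lambda)$. Thus
$$(1+\lambda)\,\xi(\lambda)\le\int_{\{w>\lambda\}}\sigma^2\,d\mu\le\min\Big\{\sqrt\alpha\,\mu_1^{5/6},\ \ \frac\beta\lambda,\ \ \sqrt\alpha\Big(\frac{\sqrt\alpha}\lambda\Big)^{5/7}\Big\}. \tag{A.5}$$
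The first entry follows from (4.2) and Hölder's inequality. The other two, which are infinite at $\lambda=0$, follow from (4.2) because $w(\theta)>\lambda$ forces $\theta<\sqrt\beta/\lambda$ and $\theta<(\sqrt\alpha/\lambda)^{6/7}$.

Put $B=\mu_2\vee\rho$. From now on, $\lambda$ is the smallest nonnegative number with $\xi(\lambda)\le\sqrt{\rho B}$. It exists by (A.5). Write $\xi=\xi(\lambda)$ and $\kappa=\kappa_\lambda$. Then $0\le\xi\le\sqrt{\rho B}$, and $\xi=\sqrt{\rho B}$ if $\lambda>0$.

If $\lambda>0$, then (A.5) and $\rho\ge\alpha$ give
$$B^{3/5}\le\mu_1,\qquad\lambda^2B\le\beta^2/\rho,\qquad B^{7/5}\le\alpha/\lambda^2 .$$
Multiplying the first and third inequalities, we obtain
$$\lambda^2B^2\le\alpha\mu_1,\qquad\lambda^2B\le\beta^2/\rho. \tag{A.6}$$
These two inequalities also hold if $\lambda=0$.

**Step 2. The prior $F$.** Let $\tau=\mu_1^{-1}\int\theta\kappa\,d\mu$, so that $1\le\tau^{-1}\le1+\lambda$. Since $\kappa$ is nondecreasing, Chebyshev's association inequality gives $\tau\mu_0\ge\int\kappa\,d\mu$.

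Let $\nu$ be the rounding of $\kappa\,d\mu$, plus the mass $\tau\mu_0-\int\kappa\,d\mu$ at zero. Then $\nu$ is a nonnegative measure on $\Gamma$, and
$$\nu_0=\tau\mu_0,\qquad\nu_1=\tau\mu_1,\qquad\nu_2=\mu_2+\xi .$$
Let $F\in\mathcal G_\Gamma$ be proportional to $e^\theta d\nu$. Then $t_F(x)=\nu_{x+1}/\nu_x$.

**Step 3. The counts zero and one.** We have $t_F(0)=t_G(0)$. At $x=1$,
$$0\le t_F(1)-t_G(1)\le\frac{\lambda\mu_2+(1+\lambda)\xi}{\mu_1}.$$
By (A.5), (A.6) and $p_G(1)=\mu_1\le1$,
$$p_G(1)\{t_F(1)-t_G(1)\}^2\le\frac{2\lambda^2B^2+2\alpha\mu_1^{5/3}}{\mu_1}\le4\alpha .$$

**Step 4. The larger counts.** Let $d_x=(\sqrt{\nu_x}-\sqrt{\mu_x})^2$. First, $d_2\le\min\{\xi,\xi^2/\mu_2\}\le\rho$, by the first entry if $B=\rho$ and by the second if $B=\mu_2$.

For $x\ge3$ we have $\int\kappa\,\theta^xd\mu\le\nu_x\le\bar\mu_x$. If $\nu_x\ge\mu_x$, then $d_x\le\chi_x\le x^4b^x\alpha$. If $\nu_x<\mu_x$, then $1-\kappa\le w$ and the Cauchy–Schwarz inequality give
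$$d_x\le\frac{(\mu_x-\nu_x)^2}{\mu_x}\le\int(1-\kappa)^2\theta^x\,d\mu\le\alpha\int\theta^{x-7/3}d\mu\le b^x\alpha .$$
Hence $\sum_{x\ge2}(d_x+d_{x+1})/x!\lesssim\rho$. By (4.3) and Step 3, $D(G,F)\lesssim\rho$.

**Step 5. The Hellinger distance.** The function $f(x)=\nu_x/(\tau\,x!)$ is proportional to $p_F$, and it agrees with $p_G$ at $x=0,1$. Using $\mu_x\le b^{x-2}\mu_2$ for $x\ge2$,
$$\sum_x\big(\sqrt{f(x)}-\sqrt{p_G(x)}\big)^2\le\frac2\tau\sum_{x\ge2}\frac{d_x}{x!}+2(\tau^{-1/2}-1)^2\sum_{x\ge2}\frac{\mu_x}{x!}\lesssim(1+\lambda)\rho+\lambda^2\mu_2 .$$
The right side is at most $2\rho+2\lambda^2B\le2\rho+2\beta^2/\rho$, by (A.6). Normalizing $\sqrt f$ to unit length at most doubles its distance from the unit vector $\sqrt{p_G}$. This proves the Hellinger bound. $\square$

### A.7. Proof of Theorem 4.2

We have $v/2\le a\le v$, $b/4\le z\le b$, $\pi\le1/2$ and $v^2\lesssim\pi\lesssim v$. Therefore
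$$\mu_0\asymp1,\qquad\mu_1\asymp v,\qquad\mu_2\asymp\mu_3\asymp\mu_4\asymp\pi. \tag{A.7}$$
For $x=0,1,2,3$, define the truncated relative errors
$$y_x=\min\{|t_F(x)/t_G(x)-1|,\ 1/2\}.$$

**Step 1. Lower bounds in terms of the $y_x$.** Since $t_G\le b$, we have $D_b(G,F)\ge\sum_{x\le3}p_G(x)t_G(x)^2y_x^2$. By (A.7),
$$D_b(G,F)\ge c\Big\{v^2y_0^2+\frac{\pi^2}vy_1^2+\pi y_2^2+\pi y_3^2\Big\}. \tag{A.8}$$

The ratio $t_F(x)/t_G(x)$ is the quotient of the values of $p_F/p_G$ at $x+1$ and at $x$. Suppose that $y_x>0$ and that $|\sqrt{p_F/p_G}-1|\le y_x/10$ at both points. Then this quotient differs from one by at most $y_x/2$, a contradiction. Since $p_G(0),\dots,p_G(4)\ge c\pi$, it follows that
$$d_H^2(p_G,p_F)\ge c\pi\max_{x\le3}y_x^2. \tag{A.9}$$

**Step 2. The constraint imposed by the gap.** We claim that
$$h^2\lesssim v^2(y_0+y_1)+\pi(y_2+y_3). \tag{A.10}$$
If some $y_x=1/2$, this follows from $h^2\le v^2\lesssim\pi$. Suppose that all $y_x<1/2$. Then $F\ne\delta_0$, and we may let $\nu$ be the multiple of $e^{-\theta}dF$ with $\nu_2=\mu_2$. We have
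$$\frac{\nu_1}{\mu_1}=\frac{t_G(1)}{t_F(1)},\quad\frac{\nu_0}{\mu_0}=\frac{t_G(0)t_G(1)}{t_F(0)t_F(1)},\quad\frac{\nu_3}{\mu_3}=\frac{t_F(2)}{t_G(2)},\quad\frac{\nu_4}{\mu_4}=\frac{t_F(2)t_F(3)}{t_G(2)t_G(3)}.$$
With (A.7), these identities give
$$|\nu_0-\mu_0|\lesssim y_0+y_1,\qquad|\nu_1-\mu_1|\lesssim vy_1,\qquad|\nu_3-\mu_3|+|\nu_4-\mu_4|\lesssim\pi(y_2+y_3).$$

As in the classical theory of moment spaces [12], we test against a polynomial that is nonnegative on the allowed support:
$$Q(\theta)=(\theta-u)(\theta-v)(\theta-z)^2=\sum_{x=0}^4Q_x\theta^x .$$
Its coefficients satisfy $|Q_0|\lesssim v^2$, $|Q_1|\lesssim v$ and $|Q_3|,|Q_4|\lesssim1$. Since $F((u,v))=0$, we have $\int Q\,d\nu\ge0$. Since $Q(z)=0$ and $|a-z|\ge b/4$,
$$\int Q\,d\mu=-(1-\pi)e^{-a}(a-z)^2h^2/4\le-ch^2 .$$
Hence $ch^2\le\sum_xQ_x(\nu_x-\mu_x)$. The term $x=2$ vanishes, and the bounds above prove (A.10).

**Step 3. Conclusion.** By (A.10), at least one of the following holds:
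$$y_0\ge ch^2/v^2,\qquad y_2\vee y_3\ge ch^2/\pi,\qquad y_1\ge ch^2/v^2 .$$
In the first two cases, (A.8) and $v^2\lesssim\pi$ give (a). In the third, (A.8) and (A.9) give (b). In every case $\max_xy_x\ge ch^2/\pi$, so (A.9) gives $d_H^2(p_G,p_F)\ge ch^4/\pi$. $\square$

### A.8. Proof of Lemma 4.3

Values of $x$ with $p(x)=0$ almost surely do not occur, and we omit them. The count $N_x=n\widehat p(x)$ is a sum of independent indicators. It has mean $np(x)$ and variance at most $np(x)$. Jensen's inequality, applied under the probability measure with density $\widehat p(x)/p(x)$, gives
$$E\,\widehat p(x)\log\frac{\widehat p(x)}{p(x)}\le p(x)\log\Big(1+\frac1{np(x)}\Big)\le\min\Big\{\frac1n,\sqrt{\frac{p(x)}n}\Big\}.$$
Summing over $x$ and using (4.6) proves $E\mathcal K\lesssim\ell_n/n$.

Put $t=t_{G_n}$, $g=t_{\widehat G}-t$ and $W_x=\sum_i\{t(x)-\theta_i\}I(X_i=x)$. Then
$$L_n(t_{\widehat G}(\boldsymbol X),\boldsymbol\theta)-L_n(t(\boldsymbol X),\boldsymbol\theta)=\widehat D+\frac2n\sum_xg(x)W_x,$$
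and
$$\Big|\frac2n\sum_xg(x)W_x\Big|\le\frac{\widehat D}2+\frac2n\sum_x\frac{W_x^2}{N_x}.$$
Because $t(x)$ is the posterior mean under $G_n$, we have $EW_x=0$. Independence gives $EW_x^2\le b^2np(x)$. Also $|W_x|\le bN_x$.

The event $\{N_x\ge np(x)/2\}$ contributes at most $2b^2$ to $E(W_x^2/N_x)$. By Chebyshev's inequality, its complement has probability at most $4/\{np(x)\}$, so it also contributes at most $2b^2$. Moreover, $E(W_x^2/N_x)\le b^2np(x)$. Hence, by (4.6),
$$\sum_xE\frac{W_x^2}{N_x}\le4b^2\sum_x\min\{1,np(x)\}\lesssim\ell_n .$$
It follows that
$$\tfrac12E\widehat D-C\ell_n/n\le r_{n,\boldsymbol\theta}(\widehat G)\le\tfrac32E\widehat D+C\ell_n/n .$$
The remaining assertions follow from (4.7) with $\psi=g^2\wedge b^2$. $\square$

### A.9. Proof of Lemma 4.4

Let $t=t_{G_n}$ and $V_x=t(x)\widehat p(x)-(x+1)\widehat p(x+1)$. For $F\in\mathcal G_\Gamma$ and $g=t_F-t$,
$$S(F)-S(G_n)=\sum_x\widehat p(x)g(x)^2+2\sum_xg(x)V_x .$$
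Since $(x+1)p(x+1)=t(x)p(x)$, we have $EV_x=0$ and $E|V_x|\le2bp(x)$. By independence,
$$EV_x^2\le\frac{t(x)^2p(x)+(x+1)^2p(x+1)}n\le\frac{b(b+x+1)p(x)}n .$$
Using $|g|\le b$,
$$2\Big|\sum_xg(x)V_x\Big|\le\frac{D(G_n,F)}4+\Xi,\qquad\Xi=4\sum_{x<k_n}\frac{V_x^2}{p(x)}+2b\sum_{x\ge k_n}|V_x| .$$
The variable $\Xi$ does not depend on $F$, and $E\Xi\lesssim\varepsilon_n$ by (4.6). The triangle inequality gives
$$\tfrac12d_H^2(p,p_F)-\mathcal K\le d_H^2(\widehat p,p_F)\le2d_H^2(p,p_F)+2\mathcal K .$$
Put $\Xi'=\Xi+2(b^2+1)\mathcal K$ and apply (4.7) with $\psi=g^2$. For all $F\in\mathcal G_\Gamma$ simultaneously,
$$\tfrac14J(F)-\Xi'\le S(F)+\gamma\,d_H^2(\widehat p,p_F)-S(G_n)\le3J(F)+\Xi' .$$
Therefore $J(\widehat G^{(\gamma)})\le12\inf_FJ(F)+8\Xi'+4/n$. Take expectations and use Lemma 4.3. $\square$

### A.10. Proof of Lemma 4.5

Let $\Phi(y,f)=y\log(y/f)-y+f$. The inequality $\log y\le y-1$ gives
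$$(\sqrt y-\sqrt f)^2\le\Phi(y,f)\le(y-f)^2/f .$$
Let $d\mu=e^{-\theta}dG_n$ and $f(x)=\bar\mu_x/x!$. By Lemma 4.1, $f\ge p$ and $\sum_x\{f(x)-p(x)\}^2/f(x)=\chi(G_n,\Gamma)$.

The prior $\bar F\in\mathcal G_\Gamma$ proportional to $e^\theta d\bar\mu$ has $p_{\bar F}=f/\sum_xf(x)$. Since $\log\sum_xf(x)\le\sum_xf(x)-1$,
$$\mathrm{KL}(\widehat p\,\|\,p_{\bar F})\le\sum_x\Phi(\widehat p(x),f(x)).$$
We bound each term, suppressing $x$. If $\widehat p\ge f$, then $\Phi(\widehat p,f)\le\Phi(\widehat p,p)$, because $\Phi(\widehat p,\cdot)$ decreases on $(0,\widehat p\,]$. If $\widehat p<f$, then
$$\Phi(\widehat p,f)\le4(\sqrt f-\sqrt{\widehat p})^2\le8\frac{(f-p)^2}f+8\Phi(\widehat p,p).$$
Thus $\mathrm{KL}(\widehat p\,\|\,p_{\bar F})\le8\chi(G_n,\Gamma)+8\mathcal K$.

By (2.1), $\mathrm{KL}(\widehat p\,\|\,p_{\widehat G})\le\mathrm{KL}(\widehat p\,\|\,p_{\bar F})+\Delta/n$. The lemma follows from $d_H^2(p,p_{\widehat G})\le2\mathcal K+2\,\mathrm{KL}(\widehat p\,\|\,p_{\widehat G})$. $\square$
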